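# A short penalty proof of the value function optimality conditions in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the necessary optimality conditions of Lafhim and Zemkoho for bilevel programs with vector-valued objectives at both levels. Their main theorem has three assertions. The first is a multiplier rule involving the coderivative of the frontier map. We prove it by an elementary penalty argument, under exactly the hypotheses used in the original proof. One of these hypotheses is missing from the printed statement, and we show that it is needed. The other two assertions eliminate the frontier map, and they are false even for linear problems. We derive corrected versions from the same penalty argument and show by examples that none of the corrections can be omitted.

## 1. Introduction

In a multiobjective bilevel program, the upper level optimizes a vector of criteria over the efficient responses of the lower level. We study the problem

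$$
\mathbb R^p_+-\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x), \tag{MUL}
$$

where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$, $X\subset\mathbb R^n$, and $S(x)$ is the solution set of

$$
\mathbb R^q_+-\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x). \tag{L[x]}
$$

Put $\Sigma(x):=f(x,Y(x))\subset\mathbb R^q$. The *frontier map* $\Phi$ assigns to $x$ either the set $\Phi^E(x)$ of efficient points of $\Sigma(x)$ or the set $\Phi^W(x)$ of its weakly efficient points. In both cases

$$
S(x)=\{y\in Y(x):\ f(x,y)\in\Phi(x)\}.
$$

For scalar objectives, this description gives the value function reformulation, which is usually treated through partial calmness [19, 5]. A vector-valued lower level is commonly scalarized first, as in [6]. Lafhim and Zemkoho [13] work with $\Phi$ itself, under a calmness condition called the GVFCQ. Their main result [13, Theorem 4.4] first gives a multiplier rule containing $D^*\Phi$, and then two rules in which this term is replaced by problem data. Hoff and Mehlitz [9] later studied coderivatives of frontier-type mappings and reported flaws in the literature on them. We have not been able to compare their text with ours in detail, and we claim no priority for observing that the coderivative estimate in [13, Theorem 4.1] fails.

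The proof of the first assertion in [13] uses three substantial results: the optimality conditions of Bao and Mordukhovich [1], the intersection rule for limiting normals, and the normal cone formula for calm systems of Henrion, Jourani and Outrata [8]. The last of these enters through a coderivative estimate for $S$. Our proof needs none of them, nor any extremal or variational principle. We show that a local solution minimizes one explicit Lipschitz function over $\operatorname{gph}Y$, and then write down Fermat's rule. The form of Fermat's rule that we need is also proved, so the only imported result is the textbook identity (2.1).

The devices involved are classical. Exact penalization through an error bound goes back to Clarke [4, Proposition 2.4.3]. See [11] for its use in multiplier rules and [18] for vector problems. The quadratic decoupling in Lemma 2.1 is also standard [2]. Our contribution is to reduce the multiplier rule of [13] to these devices.

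The theorem cannot be proved exactly as printed. The precise situation is as follows.

* The first assertion holds in full generality (Theorem 4.1) once it includes the qualification condition [13, (4.4)]. That condition is introduced before the theorem and used in its proof, but it is not repeated in the statement. Without it the assertion is false.
* The second and third assertions are false even with that condition. Theorem 4.4 gives corrected versions. The correction moves a sign, allows a finite sum, and adds two hypotheses that hold automatically for linear lower levels.

Section 2 collects the tools and Section 3 proves the exact penalization. Section 4 contains the optimality conditions and the examples, and Section 5 treats smooth constraints.

## 2. Preliminaries

### 2.1. Tools from variational analysis

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $d(\cdot,\Omega)$ is the distance to $\Omega$. Let $\Omega$ be closed and $a\in\Omega$. We write $\xi\in\widehat N(a;\Omega)$ if $\langle\xi,b-a\rangle\le o(\|b-a\|)$ for $b\in\Omega$. For a locally Lipschitz function $\theta$, we write $\xi\in\widehat\partial\theta(a)$ if

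$$
\theta(b)\ge\theta(a)+\langle\xi,b-a\rangle-o(\|b-a\|).
$$

Limits of such vectors at points tending to $a$ form the limiting normal cone $N(a;\Omega)$ and the limiting subdifferential $\partial\theta(a)$. Both have closed graphs, by a diagonal argument, and subgradients are bounded by the Lipschitz constant. The coderivative of a set-valued mapping $\Upsilon$ is

$$
D^*\Upsilon(x,y)(y^*):=\{x^*:\ (x^*,-y^*)\in N((x,y);\operatorname{gph}\Upsilon)\}.
$$

We call $\Upsilon$ *Lipschitz-like* around $(\bar x,\bar y)$ if there are $\ell>0$ and a neighbourhood $W$ of $\bar y$ with $\Upsilon(x)\cap W\subset\Upsilon(x')+\ell\|x-x'\|\mathbb B$ for all $x,x'$ near $\bar x$.

For a locally Lipschitz mapping $H$, the scalarization identity [14, Theorem 1.90] states that

$$
\partial\langle\eta,H\rangle(a)=D^*H(a,H(a))(\eta). \tag{2.1}
$$

We use only its consequence that the relation $\xi\in\partial\langle\eta,H\rangle(a)$ is preserved under limits in $(a,\eta,\xi)$.

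We need the subgradients of two particular functions.

**(M)** *Every subgradient of $t\mapsto\max_i t_i$ is nonnegative and has coordinate sum one.* Indeed, the function is nondecreasing, and it changes by $s$ when $s\in\mathbb R$ is added to every coordinate.

**(D)** *Let $C$ be closed and $\eta\in\partial d(\cdot,C)(t)$. Then $\eta\in N(c;C)$ for some point $c\in C$ nearest to $t$, and $\|\eta\|=1$ if $t\notin C$.* By taking limits, it suffices to treat $\eta\in\widehat\partial d(\cdot,C)(t)$. Let $c$ be a nearest point. Since $d(t+c'-c,C)\le d(t,C)$ for all $c'\in C$, we get $\eta\in\widehat N(c;C)$. If $t\notin C$, then $\|\cdot-c\|$ majorizes $d(\cdot,C)$, agrees with it at $t$, and is differentiable there. Hence $\eta=(t-c)/\|t-c\|$.

The next lemma is the usual Fermat rule for Lipschitz compositions (compare [15, Chapter 10]). It involves no constraint qualification.

**Lemma 2.1.** *Let $\bar a$ be a local minimizer of a finite sum $\sum_j\theta_j\circ H_j$ over a closed set $\Omega$, where $H_j$ is Lipschitz around $\bar a$ and $\theta_j$ is Lipschitz around $H_j(\bar a)$. Then there are $\eta_j\in\partial\theta_j(H_j(\bar a))$ such that*

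$$
0\in\sum_j\partial\langle\eta_j,H_j\rangle(\bar a)+N(\bar a;\Omega).
$$

*Proof.* For $k\in\mathbb N$, minimize

$$
\sum_j\Big[\theta_j(t_j)+\frac k2\|H_j(a_j)-t_j\|^2+\frac k2\|b-a_j\|^2\Big]+\|b-\bar a\|^2,
$$

where $a_j$ and $b\in\Omega$ range over a small fixed closed ball about $\bar a$, and $t_j$ over one about $H_j(\bar a)$. The minimum is at most $\sum_j\theta_j(H_j(\bar a))$. As $k\to\infty$, every cluster point of the minimizers therefore satisfies $a_j=b$ and $t_j=H_j(b)$. Minimality of $\bar a$ then forces $b=\bar a$. So the minimizers converge to the centres of the balls, and the ball constraints are eventually inactive.

At the $k$th minimizer, put $\eta_j^k:=k(H_j(a_j)-t_j)$ and $\xi_j^k:=k(b-a_j)$. Vary $t_j$, $a_j$ and $b$ separately and expand the squares. This gives

$$
\eta_j^k\in\widehat\partial\theta_j(t_j),\qquad
\xi_j^k\in\widehat\partial\langle\eta_j^k,H_j\rangle(a_j),\qquad
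-\sum_j\xi_j^k-2(b-\bar a)\in\widehat N(b;\Omega).
$$

The middle inclusion uses $\|H_j(a)-H_j(a_j)\|^2=O(\|a-a_j\|^2)$. The Lipschitz constants bound first $\eta_j^k$ and then $\xi_j^k$. Pass to the limit along a subsequence. ∎

### 2.2. Multiobjective optimization concepts

Vector inequalities are componentwise. A point $z$ of $A\subset\mathbb R^q$ is *efficient* if no $z'\in A\setminus\{z\}$ satisfies $z'\le z$, and *weakly efficient* if no $z'\in A$ satisfies $z'<z$. Efficiency implies weak efficiency. So if $\bar a$ is a local solution of (MUL) in either sense, then

$$
\max_i\,\big(F_i(a)-F_i(\bar a)\big)\ge0\quad\text{for all feasible $a$ near $\bar a$.} \tag{2.2}
$$

If $\Sigma(x)$ is compact, it has the *strong domination property*

$$
\Sigma(x)\subset\Phi^E(x)+\mathbb R^q_+. \tag{2.3}
$$

To see this, take $z\in\Sigma(x)$ and minimize $\sum_i z_i'$ over $\{z'\in\Sigma(x):z'\le z\}$.

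## 3. Generalized value function constraint qualification and exact penalization

From now on, $a=(x,y)$, the reference point is $\bar a=(\bar x,\bar y)$, and

$$
\bar z:=f(\bar a),\qquad \psi(a):=(x,f(a)),\qquad r(a):=d(\psi(a),\operatorname{gph}\Phi).
$$

**Definition 3.1** ([13]). Let $\Psi(u,v):=\{a\in\operatorname{gph}Y:\ \psi(a)+(u,v)\in\operatorname{gph}\Phi\}$. The *GVFCQ* holds at $\bar a$ if $\Psi$ is calm at $(0,0,\bar a)$. That is, for some $\kappa>0$ we have $d(a,\Psi(0,0))\le\kappa\|(u,v)\|$ whenever $(u,v)$ is small and $a\in\Psi(u,v)$ is near $\bar a$.

We work with two hypotheses.

* **(A)** The point $\bar a$ is a local efficient or weakly efficient solution of (MUL). The mappings $F$ and $f$ are Lipschitz around $\bar a$. The sets $X$, $\operatorname{gph}S$, $\operatorname{gph}Y$ and $\operatorname{gph}\Phi$ are closed. The GVFCQ holds at $\bar a$.
* **(Q)** $D^*S(\bar a)(0)\cap(-N(\bar x;X))=\{0\}$.

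Here (A) is the list printed in [13, Theorem 4.4]. Condition (Q) is [13, (4.4)], with the argument $0$ of the coderivative written out.

Assume (A). For $a\in\operatorname{gph}Y$ near $\bar a$, choose $(u,v)$ so that $\psi(a)+(u,v)$ is a point of $\operatorname{gph}\Phi$ nearest to $\psi(a)$. Then $\|(u,v)\|=r(a)\le\|\psi(a)-\psi(\bar a)\|$ is small. Since $\Psi(0,0)=\operatorname{gph}S$, the GVFCQ gives

$$
d(a,\operatorname{gph}S)\le\kappa\,r(a)\quad\text{for all $a\in\operatorname{gph}Y$ near $\bar a$.} \tag{3.1}
$$

The following statement plays the role of partial calmness for (MUL).

**Theorem 3.2.** *Assume (A) and (Q). For some $K>0$, the point $\bar a$ is a local minimizer over $\operatorname{gph}Y$ of*

$$
\max_i\,\big(F_i(a)-F_i(\bar a)\big)+\|a-\bar a\|^2+K\,d(x,X)+K\,r(a). \tag{3.2}
$$

*Proof.* Let $h(a)$ be the sum of the first two terms, and put $h_k(a):=h(a)+k\,d(x,X)$. By (2.2), there is a closed ball $B$ about $\bar a$ on which $h$ is Lipschitz and on which $h(a)\ge\|a-\bar a\|^2$ for every feasible $a$.

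Let $a_k=(x_k,y_k)$ minimize $h_k$ over $B\cap\operatorname{gph}S$. Since $h_k(a_k)\le h_k(\bar a)=0$, every cluster point $a$ of $(a_k)$ is feasible and has $h(a)\le0$. Hence $a_k\to\bar a$.

Suppose that $x_k\notin X$ for all $k$. For large $k$, Lemma 2.1 and (D) give

$$
-\xi_k-k\,(c_k,0)\in N(a_k;\operatorname{gph}S),
$$

where the vectors $\xi_k\in\partial h(a_k)$ are bounded and $c_k$ is a unit normal to $X$ at a point nearest to $x_k$. Divide by $k$ and pass to a convergent subsequence. We obtain a unit vector $c\in N(\bar x;X)$ with $-c\in D^*S(\bar a)(0)$, contrary to (Q).

Thus $x_k\in X$ for some $k$. For this $k$ we have $h_k\ge h(a_k)\ge0$ on $B\cap\operatorname{gph}S$. Let $L$ be a Lipschitz constant of $h_k$ on $B$. If $a\in\operatorname{gph}Y$ is close to $\bar a$, then a point $b\in\operatorname{gph}S$ nearest to $a$ lies in $B$, and (3.1) yields

$$
0\le h_k(b)\le h_k(a)+L\|a-b\|\le h_k(a)+L\kappa\,r(a).
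$$

Since (3.2) vanishes at $\bar a$, we can take $K:=\max\{k,L\kappa\}$. ∎

## 4. Necessary optimality conditions

The first assertion of [13, Theorem 4.4] now follows for either choice of $\Phi$.

**Theorem 4.1.** *Assume (A) and (Q). Then there are $v^*\in\mathbb R^q$ and $w^*\in\mathbb R^p_+$ with $\|w^*\|=1$ such that*

$$
\begin{aligned}
0\in{}&\partial\langle w^*,F\rangle(\bar a)+\partial\langle v^*,f\rangle(\bar a)+D^*\Phi(\bar x,\bar z)(-v^*)\times\{0\}\\
&+N(\bar a;\operatorname{gph}Y)+N(\bar x;X)\times\{0\}.
\end{aligned}\tag{4.1}
$$

*Proof.* Apply Lemma 2.1 to (3.2). The quadratic term contributes zero, and

$$
\partial\langle(u^*,v^*),\psi\rangle(\bar a)=(u^*,0)+\partial\langle v^*,f\rangle(\bar a).
$$

By (M) and (D), we obtain $w^*\ge0$ with $\sum_i w_i^*=1$ and $(u^*,v^*)\in N((\bar x,\bar z);\operatorname{gph}\Phi)$ such that

$$
0\in\partial\langle w^*,F\rangle(\bar a)+\partial\langle v^*,f\rangle(\bar a)+(u^*,0)+N(\bar a;\operatorname{gph}Y)+N(\bar x;X)\times\{0\}. \tag{4.2}
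$$

By definition, $u^*\in D^*\Phi(\bar x,\bar z)(-v^*)$. Divide by $\|w^*\|$. ∎

The remaining assertions of [13, Theorem 4.4] assume in addition (2.3) for $x\in X$, together with the following.

* **(B)** $\Phi=\Phi^E$, the mapping $Y$ is Lipschitz-like around $\bar a$, and $\operatorname{gph}\Sigma$ is locally compact around $\bar x$. We take the last condition to mean that $\operatorname{gph}\Sigma\cap(U\times\mathbb R^q)$ is compact for some neighbourhood $U$ of $\bar x$.

The second assertion is that (4.1) then holds with $D^*\Phi(\bar x,\bar z)(-v^*)$ replaced by

$$
\alpha^*+D^*Y(\bar a)(\beta^*)\quad\text{for some }(\alpha^*,\beta^*)\in\partial\langle-v^*,f\rangle(\bar a). \tag{4.3}
$$

The third is the equivalent form of this statement for strictly differentiable $F$ and $f$:

$$
\begin{aligned}
0\in{}&\nabla_xF^\top w^*+D^*Y(\bar a)(-\nabla_yf^\top v^*)\\
&+D^*Y(\bar a)(\nabla_yF^\top w^*+\nabla_yf^\top v^*)+N(\bar x;X).
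\end{aligned}\tag{4.4}
$$

Here and below, derivatives are taken at the reference point.

In all our examples, $p=q=2$, $m=1$ and $\bar a=0$. We write $e:=(1,1)$, $\omega:=w_1^*+w_2^*>0$ and $s:=v_1^*+v_2^*$. The objectives are smooth and $Y$ is Lipschitz with compact values, so (B) and (2.3) hold for $\Phi=\Phi^E$. When $f_1(x,y)=y$, the GVFCQ is automatic, because $\operatorname{gph}\Phi=\psi(\operatorname{gph}S)$ and $\|a-b\|\le\|\psi(a)-\psi(b)\|$. In that case $\operatorname{gph}\Phi$ is also closed whenever $\operatorname{gph}S$ is.

**Example 4.2** (condition (Q) is needed). Let $n=2$, $Y(x)=\{0,1\}$ and $f(x,y)=-x_2y\,e$. Then

$$
\Phi(x)=\{-\max\{x_2,0\}\,e\},\qquad
\operatorname{gph}S=\{x_2\le0,\ y=0\}\cup\{x_2\ge0,\ y=1\}.
$$

If $(x,0)\in\Psi(u,v)$, then $\max\{x_2,0\}\le\|u\|+\|v\|$. So the GVFCQ holds at the origin.

Take $X=\{x:x_2\ge x_1^2\}$ and $F=x_1e$. The origin is an isolated feasible point, so (A) holds. The first summand of (4.1) has $x_1$-coordinate $\omega>0$. All the other summands have $x_1$-coordinate zero, since $f$, $Y$ and $\Phi$ do not depend on $x_1$ and $N(0;X)=\{0\}\times\mathbb R_-$. Thus (4.1) fails.

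**Example 4.3** (the second and third assertions are false). Let $X=\mathbb R$, $Y(x)=[0,1]$, $f=ye$ and $F=-ye$. Then $S(x)=\{0\}$, and (A), (Q) and (B) hold. The set $D^*Y(\bar a)(t)$ is nonempty only for $t\ge0$. Hence (4.4) requires both $-s\ge0$ and $s-\omega\ge0$, which is impossible.

The faulty step is the inclusion $D^*\Phi^E\subset D^*\Sigma$ in the proof of [13, Theorem 4.1]. In this example, $D^*\Phi^E(0,0)(-e)=\{0\}$ while $D^*\Sigma(0,0)(-e)=\emptyset$.

To eliminate the frontier map correctly, we use two further hypotheses.

* **(P)** The point $\bar y$ is properly efficient for (L[$\bar x$]) in the sense of Geoffrion [7]. That is, for some $M>0$,
$$\max_i(\bar z_i-z_i)\le M\max_i(z_i-\bar z_i)\quad\text{for all }z\in\Sigma(\bar x).$$
* **(I)** Whenever $(x_k,z_k)\to(\bar x,\bar z)$ in $\operatorname{gph}\Phi$, there are $y_k\in Y(x_k)$ with $f(x_k,y_k)=z_k$ and $y_k\to\bar y$.

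For $q=1$, condition (P) is automatic, and (I) corresponds to the inner semicontinuity of $S$ assumed in [5].

**Theorem 4.4.** *Assume (A), (Q), (B), (P) and (I). Then there are $w^*\in\mathbb R^p_+$ with $\|w^*\|=1$, vectors $v^1,\dots,v^J\in\operatorname{int}\mathbb R^q_+$ with $J\ge1$, and $(\alpha^j,\beta^j)\in\partial\langle v^j,f\rangle(\bar a)$ such that (4.1) holds for $v^*:=\sum_jv^j$ with $D^*\Phi(\bar x,\bar z)(-v^*)$ replaced by*

$$
-\sum_j\big(\alpha^j+D^*Y(\bar a)(\beta^j)\big). \tag{4.5}
$$

*If $F$ and $f$ are strictly differentiable at $\bar a$, then*

$$
\begin{aligned}
0\in{}&\nabla_xF^\top w^*-\sum_jD^*Y(\bar a)(\nabla_yf^\top v^j)\\
&+D^*Y(\bar a)(\nabla_yF^\top w^*+\nabla_yf^\top v^*)+N(\bar x;X).
\end{aligned}\tag{4.6}
$$

*If, moreover, $N(\bar a;\operatorname{gph}Y)$ is convex, one can take $J=1$.*

The idea is to replace $r$ in (3.2) by a larger function whose subgradients can be computed. This function is a variant of the merit function in [17, Section 3.1], built from the augmented Tchebycheff function of Steuer and Choo [16]. For the connection between such functions and proper efficiency, see [3]. The use of a convex hull at the end follows the scalar argument in [5].

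*Proof.* Define

$$
\gamma(t):=(qM+1)\max_i t_i+\sum_i t_i,\qquad V(x,z):=\min_{z'\in\Sigma(x)}\gamma(z'-z).
$$

By (B), the set $\Sigma(x)$ is nonempty and compact for $x$ near $\bar x$, so the minimum is attained. We have

$$
\gamma(t-t')\le\gamma(t)-\|t'\|\quad\text{for all }t'\ge0. \tag{4.7}
$$

Consequently, every minimizer $z'$ belongs to $\Phi(x)$, and every subgradient of $\gamma$ has all its coordinates at least $1$. By (P) and the efficiency of $\bar z$,

$$
\gamma(z'-\bar z)\ge\max_i(z_i'-\bar z_i)>0\quad\text{for all }z'\in\Sigma(\bar x)\setminus\{\bar z\}. \tag{4.8}
$$

In particular, $V(\bar x,\bar z)=0$.

*Step 1: $V$ is Lipschitz around $(\bar x,\bar z)$.* Let $(x_k,z_k)\to(\bar x,\bar z)$, and let $z_k'$ attain $V(x_k,z_k)$. Since $Y$ is Lipschitz-like, $d(\bar y,Y(x_k))\to0$. Hence $\limsup_k\gamma(z_k'-z_k)\le0$. The compactness in (B) and (4.8) force $z_k'\to\bar z$. By (I), there are

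$$
y_k\in Y(x_k)\quad\text{with}\quad y_k\to\bar y\quad\text{and}\quad V(x_k,z_k)=\gamma(f(x_k,y_k)-z_k). \tag{4.9}
$$

The sequence was arbitrary. So for any neighbourhood $W$ of $\bar y$ and all $(x,z)$ close enough to $(\bar x,\bar z)$, the value $V(x,z)$ is attained at $f(x,y)$ for some $y\in Y(x)\cap W$.

Take $W$ small. For a second nearby pair $(\tilde x,\tilde z)$, choose $\tilde y\in Y(\tilde x)$ with $\|\tilde y-y\|\le\ell\|\tilde x-x\|$. Since $\gamma$ and $f$ are Lipschitz, there is a fixed constant $L'$ with

$$
V(\tilde x,\tilde z)-V(x,z)\le\gamma(f(\tilde x,\tilde y)-\tilde z)-\gamma(f(x,y)-z)\le L'\|(\tilde x-x,\tilde z-z)\|.
$$

Exchanging the two pairs completes the step.

*Step 2: every $(\xi,-\lambda)\in\partial V(\bar x,\bar z)$ satisfies*

$$
\lambda>0\quad\text{and}\quad(\xi,0)\in\partial\langle\lambda,f\rangle(\bar a)+N(\bar a;\operatorname{gph}Y). \tag{4.10}
$$

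Write $(\xi,-\lambda)$ as a limit of $(\xi_k,-\lambda_k)\in\widehat\partial V(x_k,z_k)$ with $(x_k,z_k)\to(\bar x,\bar z)$, and take $y_k$ from (4.9). For $y\in Y(x)$ we have $\gamma(f(x,y)-z)\ge V(x,z)$. Therefore $(x_k,y_k,z_k)$ is a local minimizer over $\operatorname{gph}Y\times\mathbb R^q$ of

$$
\gamma(f(x,y)-z)-\langle\xi_k,x\rangle+\langle\lambda_k,z\rangle+\tfrac1k\|(x-x_k,z-z_k)\|.
$$

For large $k$, Lemma 2.1 gives a subgradient $\mu_k$ of $\gamma$ with $\|\mu_k-\lambda_k\|\le1/k$ and

$$
(\xi_k,0)\in\partial\langle\mu_k,f\rangle(x_k,y_k)+N((x_k,y_k);\operatorname{gph}Y)+\tfrac1k\mathbb B.
$$

The vectors in the first summand are uniformly bounded, and the coordinates of $\mu_k$ are at least $1$. Passing to the limit along a subsequence proves (4.10).

*Step 3: the multiplier rule.* Let $a\in\operatorname{gph}Y$ be near $\bar a$. By (2.3), some $z'\in\Phi(x)$ satisfies $z'\le f(a)$. Then (4.7) with $t=0$ gives

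$$
r(a)\le\|f(a)-z'\|\le-\gamma(z'-f(a))\le-V(\psi(a)).
$$

Both ends vanish at $\bar a$. Hence Theorem 3.2 remains true with $-V\circ\psi$ in place of $r$. Lemma 2.1 now gives (4.2) with

$$
(u^*,v^*)\in K\,\partial(-V)(\bar x,\bar z)\subset-K\operatorname{conv}\partial V(\bar x,\bar z).
$$

The last inclusion holds because, for Lipschitz $V$, the set $\operatorname{conv}\partial V$ is Clarke's generalized gradient [14, Theorem 3.57], which changes sign with $V$ [4, Proposition 2.3.1].

Divide (4.2) by $\|w^*\|$. Condition (4.10) is invariant under positive scaling, so we can write $(u^*,v^*)=\sum_j(-\xi^j,v^j)$, where each pair $(\xi^j,v^j)$ satisfies (4.10). This means that $v^j>0$ and $\xi^j\in\alpha^j+D^*Y(\bar a)(\beta^j)$ for some $(\alpha^j,\beta^j)\in\partial\langle v^j,f\rangle(\bar a)$. This proves (4.5).

In the strictly differentiable case, $\beta^j=\nabla_yf^\top v^j$, and $-\sum_j\alpha^j$ cancels $\nabla_xf^\top v^*$. The $y$-component of (4.2) shows that the normal to $\operatorname{gph}Y$ occurring there has $y$-part $-\nabla_yF^\top w^*-\nabla_yf^\top v^*$. The $x$-component is then (4.6). Finally, a convex normal cone is closed under addition, so in that case

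$$
\sum_jD^*Y(\bar a)(\nabla_yf^\top v^j)\subset D^*Y(\bar a)(\nabla_yf^\top v^*).\qquad∎
$$

Example 4.3 satisfies (P) and (I), so the change of sign is needed even under these hypotheses. The other changes are needed as well.

**Example 4.5.** Let $X=\mathbb R^n$, so that (Q) holds. If $Y$ is constant, all values of $D^*Y$ lie in $\{0\}$, and both (4.4) and (4.6) force $\nabla_xF^\top w^*=0$. Note also that (I) holds whenever $f_1=y$.

(a) *Condition (P) cannot be dropped.* Take $n=1$, $Y(x)=[-1,1]$, $f=(y,(y-x)^2)$ and $F=(x-y)e$. Then $S(x)=\{y\in[-1,1]:y\le\max\{x,-1\}\}$. Conditions (A), (B) and (I) hold, but $\nabla_xF^\top w^*=\omega\ne0$.

(b) *Condition (I) cannot be dropped.* Take the lower level of Example 4.2 and $F=-x_2e$. Conditions (A) and (B) hold, and so does (P), since $\Sigma(0)=\{0\}$. But $\nabla_xF^\top w^*=(0,-\omega)\ne0$.

(c) *One cannot always take $J=1$.* Take $n=1$, $Y(x)=[-|x|,1]$, $f=ye$ and $F=-(y+x/2)e$. Then $S(x)=\{-|x|\}$, and (A), (B), (P) and (I) hold. The set $D^*Y(\bar a)(t)$ equals $\{-t,t\}$ for $t\ge0$ and is empty otherwise. With $J=1$, condition (4.6) would give $\omega/2=|s\pm(s-\omega)|$ for some $s\ge\omega$. The right-hand side is at least $\omega$, which is a contradiction.

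## 5. Application to smooth constraint functionals

Let $X=\{x:G(x)\le0\}$ and $Y(x)=\{y:g(x,y)\le0\}$, with $F$, $f$, $G$ and $g$ continuously differentiable. Assume the Mangasarian–Fromovitz condition at both levels. That is, there are directions $d$ and $d'$ with $\nabla G_i(\bar x)^\top d<0$ and $\nabla_yg_j(\bar a)^\top d'<0$ for all active indices $i$ and $j$. Then $N(\bar x;X)$ and $N(\bar a;\operatorname{gph}Y)$ are the convex cones generated by the active gradients [15, Theorem 6.14]. In particular,

$$
D^*Y(\bar a)(y^*)=\{\nabla_xg^\top v:\ y^*+\nabla_yg^\top v=0,\ v\ge0,\ v^\top g(\bar a)=0\}.
$$

Under the hypotheses of Theorem 4.4, substitute this formula into (4.6) with $J=1$. We obtain $w^*\ge0$ with $\|w^*\|=1$, a vector $v^*>0$, and multipliers $u,v,w\ge0$ such that

$$
\begin{gathered}
\nabla F^\top w^*+\begin{bmatrix}\nabla G^\top u\\0\end{bmatrix}+\nabla g^\top(w-v)=0,\\
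\nabla_yf^\top v^*+\nabla_yg^\top v=0,\\
u^\top G(\bar x)=v^\top g(\bar a)=w^\top g(\bar a)=0.
\end{gathered}
$$

This system replaces the one in [13, Section 5], which has $v+w$ in place of $w-v$. For $p=q=1$, it has the familiar form of the conditions in [5].

Finally, consider the linear lower level used for the examples in [13], namely $f(x,y)=Cy$ and $Y(x)=\{y:Ax+By\le b\}$. Here both of our additional hypotheses are automatic. Condition (P) holds because every efficient solution of a linear multiobjective program is properly efficient [12]. For (I), Hoffman's error bound [10] gives a constant $\tau$ such that

$$
d\big(\bar y,\{y:\ Ax+By\le b,\ Cy=z\}\big)\le\tau\|(x-\bar x,z-\bar z)\|
$$

whenever the set on the left is nonempty, and in particular for all $(x,z)\in\operatorname{gph}\Phi$.
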